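\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\keywordname\enspace\ignorespaces#1}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Nexo}{N_{\mathrm{exo}}}
\newcommand{\Nhead}{N_{\mathrm{head}}}
\newcommand{\Nsink}{N_{\mathrm{sink}}}

\begin{document}
\mainmatter
\title{Sample complexity of causal orders in LiNGAM with latent confounders:\\ sinks are harder than roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
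\titlerunning{Sinks are harder than roots}
\institute{}
\maketitle

\begin{abstract}
Tashiro, Shimizu, Hyv\"arinen and Washio order the variables of a linear non-Gaussian acyclic model by finding unconfounded roots and sinks. We determine how many observations any method needs, in the worst case, to tell such a variable from one that violates the claimed order by an effect of constant size. We allow any number of latent confounders and assume a well-conditioned covariance matrix, noise variances bounded below, and sub-Gaussian sources bounded away from Gaussianity. With $p$ variables, a root takes $\Theta(\log p)$ observations, and the whole top-down search takes $O(p)$. A single sink takes $\Theta(p^3)$ when the connection strengths are at most 2 in absolute value, and $2^{\Theta(p)}$ when they are unrestricted. Without confounders it takes $O(p)$.
\keywords{causal discovery, non-Gaussianity, latent confounders, sample complexity, minimax lower bounds}
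\end{abstract}

\section{Introduction}
Non-Gaussian noise makes the causal order of a linear acyclic model identifiable. This model is known as LiNGAM \cite{Shimizu06}. Tashiro et al.~\cite{Tashiro12} showed that part of the order can still be found by regressions and independence tests when there are latent confounders. Their algorithm rests on two criteria that look like mirror images. One detects an exogenous (root) variable and is applied from the top down. The other detects a sink and is applied from the bottom up.

Both criteria are statements about infinite samples, so they leave open how much could be gained from better regressions, tests or search strategies. In this paper, we show that the answers for the two criteria are very different. We work with well-conditioned models whose sources are sub-Gaussian and bounded away from Gaussianity, and we only require that effects of constant size are not reversed. Confirming a root among $p$ variables then takes $\Theta(\log p)$ observations. Confirming a sink takes $\Theta(p^3L^4)$, where $L\in[2,2^{p/2}]$ bounds the connection strengths. The lower bound holds for every method, even one that is told the covariance matrix and hence the exact regression residual. It comes from models with nearly cancelling paths. Such cancellations do not harm the search for roots.

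Section~\ref{sec:back} recalls the model and earlier work. Section~\ref{sec:main} states the results and gives a sink test that attains the optimal rate. Section~\ref{sec:ex} constructs the example behind the lower bound, and Section~\ref{sec:conc} concludes.

\section{Background: roots and sinks under latent confounding}\label{sec:back}
LiNGAM with latent confounders \cite{Hoyer08} is the model
\begin{equation}\label{eq:model}
\bx=\B\bx+\boldsymbol{\Lambda}\mathbf{f}+\mathbf{e}.
\end{equation}
The $p\times p$ matrix $\B$ holds the connection strengths $b_{ij}$ of an acyclic graph. The $p$ external influences $e_i$ and the $q$ confounders $f_k$ are independent, centered and non-Gaussian, and each confounder has at least two children. The entry $a_{ij}$ of $\A=(\I-\B)^{-1}$ is the total effect of $x_j$ on $x_i$. Acyclicity gives $a_{ii}=1$ and $a_{ij}a_{ji}=0$ for $i\ne j$.

Write $e_i=\sigma_is_i$ with $\sigma_i>0$ and $\var(s_i)=1$, and let $s_{p+1},\dots,s_{p+q}$ be the standardized confounders. We call the $s_k$ \emph{sources}. Then $\bx=\G\bs$ with $g_{ik}=a_{ik}\sigma_k$ for $k\le p$, and the covariance matrix of $\bx$ is $\Sigma=\G\G^T$.

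As in \cite{Tashiro12}, a variable is \emph{exogenous} if it has no observed parent and no latent confounder. It is a \emph{sink} if it has no observed child and no latent confounder. Lemma~1 of \cite{Tashiro12} says that $x_j$ is exogenous exactly when it is independent of the residual of each other variable on $x_j$. Lemma~2 of \cite{Tashiro12} says that $x_j$ is a sink exactly when its residual on the other variables $\bx_{(-j)}$ is independent of $\bx_{(-j)}$. Both are stated under faithfulness, meaning that a correlation or conditional correlation vanishes only if the graph forces it to. Later methods apply such tests to subsets and to further residuals \cite{Tashiro14,Maeda20,Wang23}.

For sparse models without confounders, guarantees with $p$ larger than the sample size are known for top-down search \cite{Wang20} and for bottom-up search \cite{Zhao22}. The latter assumes a lower bound on the dependence between the residual of a non-sink and its regressors. Lower bounds logarithmic in $p$ for sparse models, possibly with cycles, are given in \cite{Oh26}. Schultheiss et al.~\cite{Schultheiss} test for hidden confounding in a regression, including sparse high-dimensional ones.

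Two results are closest to ours. Genin \cite{Genin21} showed that, with confounders, no consistent method can bound the probability of an orientation error at all sample sizes over all faithful models. That result is qualitative. Shah et al.~\cite{Shah26} showed that a particular conditional-risk statistic can succeed from the top down and fail from the bottom up. To our knowledge, no earlier work separates the two directions for all methods or determines how the cost of confirming a sink under confounding grows with $p$.

\section{The cost of the two halves of the hybrid approach}\label{sec:main}
Fix a constant $K$ and a bound $L\in[2,\infty]$. We consider all models (\ref{eq:model}) with $p$ observed variables and any finite $q$ that satisfy the following.
\begin{enumerate}
\item[(A1)] The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $\sigma_i^2\ge1/K$ for all $i$.
\item[(A2)] Each source satisfies $\E e^{ts_k}\le e^{Kt^2/2}$ for all real $t$, and its Kolmogorov distance from $N(0,1)$ is at least $1/K$.
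\item[(A3)] $|b_{ij}|\le L$ for all $i,j$.
\end{enumerate}
We say that $x_j$ \emph{strongly affects} $x_i$ if $i\neq j$ and $|a_{ij}|\ge1/K$. A list $j_1,\dots,j_k$ of distinct indices is a \emph{head} if each $x_{j_l}$ has no latent confounder and all its observed parents come earlier in the list. Heads are what the top-down half of the algorithm in \cite{Tashiro12} looks for.

We study three tasks. In each, a test receives $n$ independent observations of $\bx$ together with an index $j$ or a list.
\begin{itemize}
\item \emph{Exogenous variable.} Accept if $x_j$ is exogenous. Reject if some variable strongly affects $x_j$.
\item \emph{Head.} Accept if the list is a head. Reject if a listed variable is strongly affected by a later or unlisted one.
\item \emph{Sink.} Accept if $x_j$ is a sink. Reject if $x_j$ strongly affects some variable.
\end{itemize}
In all other cases either answer is allowed. In particular, a test need not detect weak edges or confounding as such. Let $\Nexo$, $\Nhead$ and $\Nsink$ be the least $n$ for which some test gives the required answer with probability at least $3/4$ in every model satisfying (A1)--(A3).

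From now on $p\ge8$ and $K\ge K_0$, where $K_0$ is a sufficiently large absolute constant. The letters $c$ and $C$ denote positive constants that depend only on $K$.

\begin{theorem}\label{thm:top}
Under (A1)--(A3), for every $L\in[2,\infty]$,
\[
\log_3p\le\Nexo\le C\log p\qquad\text{and}\qquad\Nhead\le Cp .
\]
If only models without latent confounders are allowed, then $\Nsink\le Cp$.
\end{theorem}

\begin{theorem}\label{thm:bottom}
Under (A1)--(A3), for $2\le L\le2^{p/2}$,
\[
2^{-20}\,p^3L^4\le\Nsink\le C\,p^3L^4 .
\]
For $L=\infty$ we have $c\,4^p\le\Nsink\le C^p$.
\end{theorem}
The upper bounds do not use faithfulness, and the lower bounds remain true if only faithful models are allowed. The head test is correct for all lists simultaneously, so an exhaustive search can use it to find an order as well as to check one. Thus all the top-down steps together need far fewer observations than the first bottom-up step.

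The upper bounds use the complex zeros of the moment generating functions $M_k(t)=\E e^{ts_k}$ and $\phi_i(t)=\E e^{tx_i}$. That a sub-Gaussian law without such zeros is Gaussian is classical, and Chen et al.~\cite{Chen20} used these zeros quantitatively in another testing problem. We need the following uniform version.

\begin{lemma}\label{lem:zeros}
Assume (A1) and (A2). There are $\rho,\mu>0$, depending only on $K$, with the following properties. Every $M_k$ has a zero in $|t|\le\rho$. With $R=2\rho K^{3/2}$, every $\phi_i$ satisfies $|\phi_i|\ge3\mu$ on some circle about $0$ with radius in $[R,2R]$.
\end{lemma}

This gives a form of the Darmois--Skitovich theorem that does not depend on the number of sources. Put
\[
\Delta(y,y')=\sup_{t,u\in[-1,1]}\big|\E e^{\ii ty+\ii uy'}-\E e^{\ii ty}\,\E e^{\ii uy'}\big| .
\]
\begin{lemma}\label{lem:ds}
Assume (A2). For each $\delta>0$ there is $\epsilon=\epsilon(K,\delta)>0$ such that the following holds. If $\|\boldsymbol{\alpha}\|,\|\boldsymbol{\beta}\|\le2K^2$ and $|\alpha_k|,|\beta_k|\ge\delta$ for some $k$, then $\Delta(\boldsymbol{\alpha}^T\bs,\boldsymbol{\beta}^T\bs)\ge\epsilon$.
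\end{lemma}

Lemma~\ref{lem:ds} is enough for roots, because a strongly affected variable shares a source with one of its residuals, with large coefficients in both. It is not enough for sinks. The evidence against a false sink may be spread over order $p$ sources, each with a coefficient of order $1/(pL)$ in the residual. We therefore need a statistic that adds these contributions without cancellation.

Fix $j$ and a vector $\bth$ with $\theta_j=1$, and let $r=\bth^T\bx$ and $\psi_i(t)=\E[re^{tx_i}]$. Write $\|\psi\|_\infty=\max_{|t|\le2R}|\psi(t)|$. Given radii $R_i\in[R,2R]$, define
\begin{equation}\label{eq:F}
I_i[\psi]=\frac1{2\pi\ii}\oint_{|t|=R_i}t\,\psi(t)\,dt,\qquad
F(\bx)=-\sum_{i\ne j}I_i\Big[\frac{e^{tx_i}}{\phi_i(t)}\Big],
\end{equation}
and
\[
J=|\cov(r^2,F)|+\sum_{i\ne j}\|\psi_i\|_\infty^2 .
\]

\begin{lemma}\label{lem:gap}
Assume (A1)--(A3) with $L<\infty$, and suppose that $|\phi_i|\ge\mu$ on $|t|=R_i$ for each $i\neq j$. Let $\boldsymbol{\beta}=\G^T\bth$, and let $Z_{ik}$ be the number of zeros of $t\mapsto M_k(g_{ik}t)$ in $|t|<R_i$, with multiplicity. Then
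\begin{equation}\label{eq:id}
\cov(r^2,F)+\sum_{i\ne j}I_i\big[(\psi_i/\phi_i)^2\big]
=\sum_{i\ne j}\ \sum_{k:\,g_{ik}\ne0}Z_{ik}\frac{\beta_k^2}{g_{ik}^2}.
\end{equation}
If $x_j$ strongly affects some variable, then $J\ge c_1/(pL^2)$, where $c_1=c_1(K)>0$.
\end{lemma}

The terms of $F$ are dependent, but their sum has variance of order at most $p$.

\begin{lemma}\label{lem:var}
Assume (A1) and (A2), and let $\|\bth\|\le4K^2$. Let $\Phi=\sum_i\Phi_i(x_i)$, where each $\Phi_i$ is smooth and $|\Phi_i(y)|$, $|\Phi_i'(y)|$, $|\Phi_i''(y)|$ are at most $\gamma_ie^{2R|y|}$. Then
\[
\E\big[(1+r^4)\,|\Phi-\E\Phi|^2\big]\le C\sum_i\gamma_i^2 .
\]
\end{lemma}

The signal is thus at least of order $1/(pL^2)$ and the noise is at most of order $\sqrt{p/n}$. These meet at $n\asymp p^3L^4$. The resulting sink test uses $3n$ observations and proceeds as follows.
\begin{enumerate}
\item From the first $n$ observations, compute the second-moment matrix $\hat\Sigma$ and the empirical versions $\hat\phi_i$ of the $\phi_i$.
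\begin{enumerate}
\item Reject if $\hat\Sigma$ has an eigenvalue outside $[1/(2K),2K]$. Otherwise regress $x_j$ on $\bx_{(-j)}$ by least squares and write the residual as $r=\bth^T\bx$.
\item For $i\ne j$, choose $R_i\in[R,2R]$ to maximize $\min_{|t|=R_i}|\hat\phi_i(t)|$. Reject if one of these minima is below $2\mu$. Otherwise define $\hat F$ by (\ref{eq:F}) with $\hat\phi_i$ in place of $\phi_i$.
\end{enumerate}
\item From the other $2n$ observations, compute the empirical versions $\hat\psi_i$ of the $\psi_i$. Split these observations into $n$ pairs $(\bx,\bx')$, and let $\hat\Gamma$ be the average of $\frac12\{r(\bx)^2-r(\bx')^2\}\{\hat F(\bx)-\hat F(\bx')\}$.
\item Accept if and only if $\hat J:=|\hat\Gamma|+\sum_{i\ne j}\|\hat\psi_i\|_\infty^2<c_1/(4pL^2)$.
\end{enumerate}
All proofs are in the appendix.

\section{An artificial network that attains the bound}\label{sec:ex}
Fix integers $\ell,d\ge1$ and put $m=2^d$. Take a path $0,1,\dots,\ell$, and make its last vertex the root of a complete binary tree with $m$ leaves. This gives a tree rooted at $0$ with $\ell+2m-1$ vertices. For $v\ne0$, let $v^-$ be the vertex above $v$. For $v=1,\dots,\ell$, put $w_v=2$ and $\kappa_v=0$. For the other $v\ne0$, put $w_v=1$ and $\kappa_v=\pm1$, with opposite signs for siblings. Let $\theta_v=(-1/2)^{\mathrm{depth}(v)}$, and let $\eta=(-1/2)^{\ell+d}$ be its value at the leaves.

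Let $\nu$ be the law of $(U+V)/\sqrt2$, where $U$ is a uniform sign and $V$ is an independent standard Gaussian. This is a symmetric mixture of two Gaussians. Take independent variables with law $\nu$: one $s_v$ for each vertex, one $f_v$ for each leaf, one $\xi_v$ for each branching vertex, and one more called $h$. Define
\begin{align}
x_v&=s_v+w_vs_{v^-}+\kappa_v\xi_{v^-}+f_v\qquad(v\ne0),\label{eq:xv}\\
x_0&=s_0+h-2\eta\sum_{v\text{ leaf}}f_v,\label{eq:x0}
\end{align}
where undefined $\xi$ and $f$ terms are zero. We call this model $\mathcal M_1$, with the $s_v$ as its external influences.

At every vertex $u$ that is not a leaf, $\theta_u+\sum_{v:\,v^-=u}w_v\theta_v=0$ and $\sum_{v:\,v^-=u}\kappa_v\theta_v=0$. Therefore
\begin{equation}\label{eq:r}
r:=\sum_v\theta_vx_v=h+\eta\sum_{v\text{ leaf}}(s_v-f_v).
\end{equation}
For a leaf $v$, the variables $s_v$ and $f_v$ enter $\bx_{(-0)}$ only through their sum. Hence $r$ is uncorrelated with $\bx_{(-0)}$, and it is the least squares residual of $x_0$.

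The model $\mathcal M_0$ keeps (\ref{eq:xv}) and replaces (\ref{eq:x0}) by
\begin{equation}\label{eq:null}
x_0=-\sum_{v\ne0}\theta_vx_v+r',
\end{equation}
where $r'$ is an independent copy of $r$. In $\mathcal M_0$ we take $2s_0$ as the external influence of $x_1$ and treat $s_1$ as a confounder. Exchanging an external influence with a confounder is a known source of ambiguity \cite{Hoyer08,Saleh20}. What the tree adds is that it spreads the trace of the exchange thinly over $m$ leaves. The $f_v$ remove the first-order part of this trace, and the $\xi_v$ keep $\Sigma$ well conditioned.

\begin{lemma}\label{lem:class}
Both models have the form (\ref{eq:model}) and satisfy (A1)--(A3) with $L=2^\ell$ and an absolute constant $K$. They have the same covariance matrix. In $\mathcal M_0$, the variable $x_0$ is a sink and $b_{01}=a_{01}=1/2$. In $\mathcal M_1$, we have $b_{10}=a_{10}=2$.
\end{lemma}

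Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance.

\begin{lemma}\label{lem:hell}
The laws $P_0$ and $P_1$ of $\bx$ in the two models satisfy
\[
H^2(P_0,P_1)\le32\cdot2^{-4\ell}m^{-3}.
\]
In $\mathcal M_1$, for every $v\ne0$, the law of $(x_v,r)$ is within squared Hellinger distance $32\cdot2^{-4\ell}m^{-4}$ of the product of its marginals.
\end{lemma}

For example, let $\ell=1$, so that $p=2m$ and $L=2$. With exact independence tests, the algorithm of \cite{Tashiro12} correctly puts $x_0$ last in $\mathcal M_0$. Suppose that some method reports this order with probability at least $3/4$ from $n<p^3/64$ observations. By Lemma~\ref{lem:hell}, it reports the same order in $\mathcal M_1$ with probability more than $1/4$, and there it reverses an edge of strength 2. For $p=1024$, the threshold is over 16 million observations.

The second statement of the lemma concerns the pairwise tests that \cite{Tashiro12} combines by Fisher's method. Even with the exact residual, each of them alone needs at least order $p^4$ observations in this example.

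\section{Conclusions}\label{sec:conc}
Under (A1)--(A3), the two halves of the hybrid approach have very different limits. A root can be confirmed with logarithmically many observations. A sink needs cubically many for fixed $L\geq2$, and exponentially many if the connection strengths are unrestricted. No change of test or search strategy, including the divide-and-conquer extension proposed in \cite{Tashiro12}, can improve these rates. They are worst-case rates, and stronger assumptions such as sparsity may lower them. We have not determined whether $O(p)$ is optimal for heads, nor the cost of a whole sequence of bottom-up steps, nor the rate for heavier-tailed sources.

\begin{thebibliography}{99}
\bibitem{BLM} Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
\bibitem{Chen20} Chen, X., De, A., Servedio, R.A.: Testing noisy linear functions for sparsity. arXiv:1911.00911 (2019)
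\bibitem{Genin21} Genin, K.: Statistical undecidability in linear, non-Gaussian causal models in the presence of latent confounders. In: NeurIPS 34 (2021)
\bibitem{Hoyer08} Hoyer, P.O., Shimizu, S., Kerminen, A., Palviainen, M.: Estimation of causal effects using linear non-Gaussian causal models with hidden variables. Int. J. Approx. Reason. 49 (2008)
\bibitem{Maeda20} Maeda, T.N., Shimizu, S.: RCD: Repetitive causal discovery of linear non-Gaussian acyclic models with latent confounders. In: AISTATS (2020)
\bibitem{Oh26} Oh, S., Han, S., Park, G.: The statistical cost of causal discovery with feedback. arXiv:2609.34050 (2026)
\bibitem{Saleh20} Salehkaleybar, S., Ghassami, A., Kiyavash, N., Zhang, K.: Learning linear non-Gaussian causal models in the presence of latent variables. J. Mach. Learn. Res. 21 (2020)
\bibitem{Schultheiss} Schultheiss, C., B\"uhlmann, P., Yuan, M.: Higher-order least squares: assessing partial goodness of fit of linear causal models. arXiv:2109.14544 (2021)
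\bibitem{Shah26} Shah, U., Birmpa, P., Morrison, R.: Learning non-Gaussian SEMs with conditional risk, and why the direction of recursion matters. arXiv:2610.14246 (2026)
\bibitem{Shimizu06} Shimizu, S., Hoyer, P.O., Hyv\"arinen, A., Kerminen, A.: A linear non-Gaussian acyclic model for causal discovery. J. Mach. Learn. Res. 7 (2006)
\bibitem{Tashiro12} Tashiro, T., Shimizu, S., Hyv\"arinen, A., Washio, T.: Estimation of causal orders in a linear non-Gaussian acyclic model: a method robust against latent confounders. arXiv:1204.1795 (2012)
\bibitem{Tashiro14} Tashiro, T., Shimizu, S., Hyv\"arinen, A., Washio, T.: ParceLiNGAM: a causal ordering method robust against latent confounders. Neural Comput. 26 (2014)
\bibitem{Tsybakov} Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
\bibitem{Wang20} Wang, Y.S., Drton, M.: High-dimensional causal discovery under non-Gaussianity. Biometrika 107 (2020)
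\bibitem{Wang23} Wang, Y.S., Drton, M.: Causal discovery with unobserved confounding and non-Gaussian data. J. Mach. Learn. Res. 24 (2023)
\bibitem{Zhao22} Zhao, R., He, X., Wang, J.: Learning linear non-Gaussian directed acyclic graph with diverging number of nodes. arXiv:2111.00740 (2021)
\end{thebibliography}

\section*{Appendix: Proofs of the lemmas and theorems}
We use three standard facts \cite{BLM,Tsybakov}.

\smallskip\noindent
(F1) \emph{Efron--Stein inequality.} If $\Phi$ is a square-integrable function of independent variables $s_k$, and $\Phi^{(k)}$ is any function of the variables other than $s_k$, then $\var\Phi\le\sum_k\E|\Phi-\Phi^{(k)}|^2$.

\smallskip\noindent
(F2) \emph{Empirical characteristic functions.} Let $\mathbf z$ be a $d$-dimensional vector with $\E\|\mathbf z\|^2\le Kd$, and let $\alpha\le1/2$. With probability at least $1-\alpha$, the empirical characteristic function of $n$ copies of $\mathbf z$ differs from the true one by at most $C\{D\sqrt{d/n}+\sqrt{\log(1/\alpha)/n}\}$ on the ball of radius $D$. This follows from symmetrization, contraction and the bounded differences inequality.

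\smallskip\noindent
(F3) \emph{Divergences.} Both $H^2$ and $\chi^2$ are jointly convex and do not increase under Markov kernels. Moreover, $H^2\le\min(2,\chi^2)$ and $H^2(P^n,Q^n)\le nH^2(P,Q)$, and the total variation distance is at most $\min(H,\frac12\sqrt{\chi^2})$.

\smallskip
By (A1), $\|\G\|\le\sqrt K$. So all rows and columns of $\G$ have norm at most $\sqrt K$, and $|a_{ij}|\le K$. By (A2), $\E\exp(\boldsymbol{\alpha}^T\bs)\le\exp(K\|\boldsymbol{\alpha}\|^2/2)$ for real $\boldsymbol{\alpha}$. The moment bounds below follow from this and H\"older's inequality, and none depends on $q$.

\subsubsection*{Proof of Lemma~\ref{lem:zeros}}
Let $\mathcal F$ be the set of entire functions $M$ with $M(0)=1$ and $|M(t)|\le\exp(K^2|t|^2/2)$. It contains every $M_k$ and $\phi_i$. By Montel's theorem, it is compact under locally uniform convergence.

i) Suppose that no $\rho$ exists. Then there are standardized laws satisfying (A2) whose moment generating functions have no zeros in discs of radius tending to infinity. A subsequence converges to some $M\in\mathcal F$ with $M'(0)=0$ and $M''(0)=1$. By Hurwitz's theorem $M$ has no zeros, so Hadamard's theorem gives $M(t)=e^{t^2/2}$. The laws then converge weakly to $N(0,1)$. Since this limit is continuous, they converge in Kolmogorov distance, contrary to (A2).

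ii) The functional $M\mapsto\max_{R'\in[R,2R]}\min_{|t|=R'}|M(t)|$ is continuous on $\mathcal F$. It is positive because $M$ has finitely many zeros in a disc. Let $3\mu$ be its minimum. \qed

\subsubsection*{Proof of Lemma~\ref{lem:ds}}
Suppose that there is a sequence of such pairs with $\Delta\to0$. Their joint moment generating functions $\prod_lM_l(\alpha_lt+\beta_lu)$ are entire and locally uniformly bounded on $\mathbb C^2$. Pass to a subsequence along which they converge to an entire function $M$. We may also assume that the two distinguished coefficients converge to $\alpha,\beta\neq0$, and that a zero of the corresponding $M_k$ in $|t|\le\rho$ converges to some $\zeta$. Then $M$ vanishes on the line $\alpha t+\beta u=\zeta$.

Since $\Delta\to0$, the identity $M(t,u)=M(t,0)M(0,u)$ holds for $t,u\in\ii[-1,1]$, and hence on $\mathbb C^2$. Thus $M(t,0)\,M(0,(\zeta-\alpha t)/\beta)=0$ for all $t$. One of these two entire factors must vanish identically, which contradicts $M(0,0)=1$. \qed

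\subsubsection*{Proof of Lemma~\ref{lem:gap}}
i) We have $\E e^{tx_i+ur}=\prod_kM_k(g_{ik}t+\beta_ku)$. For $|t|=R_i$, the second logarithmic derivative in $u$ at $u=0$ gives
\[
\frac{\E[r^2e^{tx_i}]}{\phi_i(t)}-\Big(\frac{\psi_i(t)}{\phi_i(t)}\Big)^2=\sum_k\beta_k^2\,\Big(\frac{M_k'}{M_k}\Big)'(g_{ik}t).
\]
Apply $-I_i$ to both sides. A term with $g_{ik}=0$ is constant in $t$ and contributes nothing. Any other term equals $(\beta_k/g_{ik})^2(\varphi'/\varphi)'(t)$ with $\varphi(t)=M_k(g_{ik}t)$. Integration by parts and the argument principle give $-I_i[(\varphi'/\varphi)']=Z_{ik}$. Now sum over $i\ne j$. Since $\E F=-\sum_{i\neq j}I_i[1]=0$, we have $\E[r^2F]=\cov(r^2,F)$, and (\ref{eq:id}) follows.

ii) By Lemma~\ref{lem:zeros}, $Z_{ik}\ge1$ whenever $|g_{ik}|\ge K^{-3/2}$. Put $\mathbf v=\A^T\bth$, so that $\beta_k=\sigma_kv_k$ for $k\le p$. From $\bth=(\I-\B)^T\mathbf v$ we get
\[
1=\theta_j=v_j-\sum_{i\ne j}b_{ij}v_i .
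\]
If $|v_j|<1/2$, the Cauchy--Schwarz inequality gives $\sum_{i\ne j}v_i^2\ge1/(4pL^2)$. The terms with $k=i$ in (\ref{eq:id}) contribute at least this much, since $g_{ii}=\sigma_i\geq K^{-1/2}$. If $|v_j|\ge1/2$, take a variable $x_i$ that $x_j$ strongly affects. Then $K^{-3/2}\le|g_{ij}|\le\sqrt K$, so the term with this $i$ and $k=j$ is at least $1/(4K^2)$. All terms on the right of (\ref{eq:id}) are nonnegative, and the left side has modulus at most $CJ$. This proves the bound. \qed

\subsubsection*{Proof of Lemma~\ref{lem:var}}
We may assume that $\Phi$ is real. Let $P$ be the law of $\bs$, and let $Q$ have density $e^{\lambda r}/\E e^{\lambda r}$ with respect to $P$, where $\lambda\in\{0,1,-1\}$. The sources are independent under $Q$, and the density has $L^2(P)$ norm at most $C$. Writing $\|\cdot\|_Q$ for the $L^2(Q)$ norm, we obtain, for all $i$ and $k$,
\begin{equation}\label{eq:mom}
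\big\|(1+s_k^2)\exp\big(2R|x_i|+2R\sqrt K|s_k|\big)\big\|_Q\le C .
\end{equation}
Let $D_k=\partial\Phi/\partial s_k=\sum_ig_{ik}\Phi_i'(x_i)$ and $\omega_k=\sum_ig_{ik}^2\gamma_i$. Let a superscript $(k)$ mean that $s_k$ is set to zero. Taylor's theorem and (\ref{eq:mom}) give
\[
\|\Phi-\Phi^{(k)}-s_kD_k^{(k)}\|_Q\le C\omega_k,\qquad\|D_k-D_k^{(k)}\|_Q\le C\omega_k .
\]
Since $s_k$ and $D_k^{(k)}$ are independent, it follows that $\|\Phi-\Phi^{(k)}\|_Q\le C(\|D_k\|_Q+\omega_k)$. Next, $\sum_kD_k^2\le K\sum_i\Phi_i'(x_i)^2$, and the Cauchy--Schwarz inequality gives
\[
\sum_k\omega_k^2\le K\sum_k\sum_ig_{ik}^2\gamma_i^2\le K^2\sum_i\gamma_i^2 .
\]
So (F1) yields $\var_Q\Phi\le C\sum_i\gamma_i^2$ for all three values of $\lambda$. The bound on the density also gives $|\E_Q\Phi-\E\Phi|^2\le C\var_P\Phi$. Hence $\E_Q|\Phi-\E\Phi|^2\le C\sum_i\gamma_i^2$. The claim follows from $1+r^4\le C(e^r+e^{-r})$ and $\E e^{\pm r}\le C$. \qed

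\subsubsection*{Proof of Lemma~\ref{lem:class}}
i) \emph{Structure.} Let $\W$ have entry $w_v$ in position $(v,v^-)$ and zeros elsewhere. In $\mathcal M_1$, the vector $\bx$ equals $(\I+\W)(s_v)_v$ plus terms in $h$, the $f_v$ and the $\xi_v$. Multiplying by $(\I+\W)^{-1}$ gives (\ref{eq:model}) with $\A=\I+\W$ and $\B=\W-\W^2+\W^3-\cdots$. A nonzero entry of $\B$ is, up to sign, the product of the weights along a downward path. So the graph is acyclic, $|b_{ij}|\le2^\ell$, and $b_{10}=a_{10}=2$. The confounders $h$ and $f_v$ have $x_0$ and $x_1$ among their children. Each $\xi_v$ has the two variables just below $v$ among its children.

In $\mathcal M_0$, the external influences are $r'$ for $x_0$, $2s_0$ for $x_1$, $s_v+f_v$ for the leaves, and $s_v$ otherwise. The confounders are the $\xi_v$ and $s_1$, whose children include $x_1$ and the variables just below it. The argument above applies to $\bx_{(-0)}$, with the tree edges at vertex $1$ deleted from $\W$. Equation (\ref{eq:null}) then adds the sink $x_0$, with coefficients at most $1/2$ in absolute value. The only child of $x_1$ is $x_0$, so $a_{01}=b_{01}=1/2$.

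ii) \emph{Condition (A1).} All external variances are at least 1. The covariance matrices agree because $r$ is uncorrelated with $\bx_{(-0)}$, so it suffices to consider $\mathcal M_1$. The blocks of $\G$ belonging to $s$, $\xi$, $f$ and $h$ have norms at most $3$, $\sqrt2$, $2$ and $1$. Hence $\|\Sigma\|\le16$.

For the smallest eigenvalue, let $\tau$ be the standard deviation of $\bu^T\bx$. The coefficient of $h$ shows that $|u_0|\le\tau$. At a non-leaf vertex $a$, the coefficients of $s_a$ and $\xi_a$ form the pair
\[
(u_a,0)+\Big(\sum_{v:\,v^-=a}w_vu_v,\ \sum_{v:\,v^-=a}\kappa_vu_v\Big).
\]
The second vector has squared norm at least $2\sum_{v:\,v^-=a}u_v^2$. Stacking these pairs and using the triangle inequality gives
\[
\tau\ge\sqrt2\,\|\bu_{(-0)}\|-\|\bu\|\ge(\sqrt2-1)\|\bu_{(-0)}\|-|u_0| .
\]
So $\|\bu_{(-0)}\|\le5\tau$, and the smallest eigenvalue is at least $1/26$.

iii) \emph{Condition (A2).} The law $\nu$ has moment generating function at most $e^{t^2/2}$ and fourth cumulant $-1/2$. Every source in either model is a unit-norm combination of independent copies of $\nu$ in which some squared coefficient is at least $1/2$. For the standardized $r'$, this uses $2\eta^2m\le1$. Every source therefore has moment generating function at most $e^{t^2/2}$ and fourth cumulant at most $-1/8$. No sequence of such laws converges weakly to $N(0,1)$, since its fourth moments would converge too. Their Kolmogorov distance from $N(0,1)$ is thus at least an absolute constant. \qed

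\subsubsection*{Proof of Lemma~\ref{lem:hell}}
i) The invertible map $\bx\mapsto(\bx_{(-0)},\sum_v\theta_vx_v)$ sends $P_1$ to the joint law of $(\bx_{(-0)},r)$, and it sends $P_0$ to the product of the marginals of that law.

For a leaf $v$, write $\sqrt2s_v=U_v+V_v$ and $\sqrt2f_v=U_v'+V_v'$. Write also $\sqrt2h=U+V$. Let $\mathcal Z$ consist of the $\xi_v$, the $s_v$ at non-leaves, and the sums $U_v+U_v'$ and $V_v+V_v'$ at the leaves. Then $\bx_{(-0)}$ is a function of $\mathcal Z$. The number $N$ of leaves with $U_v+U_v'=0$ is binomial with parameters $m$ and $1/2$.

Given $\mathcal Z$, the differences $U_v-U_v'$ are independent and uniform on $\{\pm2\}$ at these $N$ leaves, and they vanish at the others. The differences $V_v-V_v'$ are independent of $\mathcal Z$. By (\ref{eq:r}), the conditional law of $\sqrt2\,r$ is therefore $Q_N$ convolved with a fixed law. Here $Q_k$ is the law of $V+2\eta S_k$, and $S_k$ is a sum of $k$ independent uniform signs. Let $N'$ be an independent copy of $N$. By (F3),
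\begin{equation}\label{eq:hell}
H^2(P_0,P_1)\le\E H^2(Q_N,Q_{N'})\le\E H^2(Q_{|N-N'|},Q_0).
\end{equation}

ii) Put $z=16\eta^4k^2$, and let $S_k'$ be an independent copy of $S_k$. Since $Q_0=N(0,1)$,
\[
1+\chi^2(Q_k\,\|\,Q_0)=\E e^{4\eta^2S_kS_k'}\le\E e^{8\eta^4kS_k^2}
=\E e^{4\eta^2\sqrt k\,VS_k}\le\E e^{zV^2/2}.
\]
Both inequalities use $\E e^{tS_k}\le e^{kt^2/2}$. For $z\le1/2$, the last expression is $(1-z)^{-1/2}\le1+z$. For $z>1/2$, we use $H^2\le2$. In both cases $H^2(Q_k,Q_0)\le4z$. Since $\E(N-N')^2=m/2$, (\ref{eq:hell}) gives $H^2(P_0,P_1)\le32\eta^4m$. This is the first claim, because $|\eta|=2^{-\ell}/m$.

iii) If $v\neq0$ is not a leaf, then $x_v$ is independent of $r$. If $v$ is a leaf, repeat the argument, keeping in $\mathcal Z$ the two sums at that leaf only. The other leaves become part of the fixed law, and $\E(N-N')^2=1/2$. This gives the bound $32\eta^4$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:top}}
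Let $\hat\Delta$ be the empirical version of $\Delta$.

i) \emph{Upper bound on $\Nexo$.} Take $\epsilon$ from Lemma~\ref{lem:ds} with $\delta=K^{-3/2}/2$. Accept if and only if, for each $i\ne j$, some $b\in[-K,K]$ satisfies $\hat\Delta(x_j,x_i-bx_j)\le\epsilon/2$. Apply (F2) to each pair $(x_i,x_j)$. For $n\ge C\log p$, with probability at least $3/4$, we have $|\hat\Delta-\Delta|\le\epsilon/3$ for all $i$ and $b$. Assume that this event occurs.

If $x_j$ is exogenous, the choice $b=a_{ij}$ gives $\Delta=0$, so the test accepts. Suppose instead that $|a_{ji}|\ge1/K$, so that $a_{ij}=0$. In the pair $(x_j,x_i-bx_j)$, the source $s_j$ has coefficients $\sigma_j(1,-b)$, and $s_i$ has coefficients $\sigma_i(a_{ji},1-ba_{ji})$. Lemma~\ref{lem:ds} applies to $s_j$ if $|b|\ge1/(2K)$ and to $s_i$ otherwise. So the test rejects.

ii) \emph{Lower bound on $\Nexo$.} Let the $x_i$ with $i\ne j$ be independent with law $\nu$. Under $P_*$, let $x_j$ be independent of them with law $\nu*\nu$. Under $P_{[i]}$, let $x_j=x_i+e_j$ with $e_j\sim\nu$. These models satisfy (A1)--(A3).

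Under $P_*$ and given $x_j$, the likelihood ratios $dP_{[i]}/dP_*$ are independent with mean one. Each has unconditional second moment at most 3. Indeed, by (F3) we may reveal the sign parts and the Gaussian parts of $x_i$ and $x_j$ separately, and these contribute factors $3/2$ and $2$. The average of the $P_{[i]}^n$ therefore has $\chi^2$ divergence at most $(3^n-1)/(p-1)$ from $P_*^n$. A valid test requires total variation distance at least $1/2$, so $3^n\ge p$.

iii) \emph{Upper bound on $\Nhead$.} Let $\delta$ be sufficiently small in terms of $K$, and take $\epsilon$ from Lemma~\ref{lem:ds}. Relabel the variables so that the list is $1,\dots,k$. Accept if and only if there is a lower triangular $\T$ with $\|\T\|,\|\T^{-1}\|\le\sqrt K$ such that
\[
\hat\Delta(\bu^T\T^{-1}\bx,\ \mathbf v^T\T^{-1}\bx)\le\epsilon/2
\]
for every $l\le k$ and all unit vectors $\bu$ and $\mathbf v$ supported on $\{1,\dots,l\}$ and on its complement, respectively. By (F2) with $d=p$, for $n\ge Cp$ all these $\hat\Delta$ are within $\epsilon/3$ of $\Delta$ with probability at least $3/4$. One event serves for all lists. Assume that it occurs.

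Suppose that the list is a head, and let $\T$ be the Cholesky factor of $\Sigma$. For $l\le k$, the first $l$ coordinates of $\T^{-1}\bx$ have the same span as $s_1,\dots,s_l$. The other coordinates are uncorrelated with them, so they involve none of these sources. Every $\Delta$ above is then zero, and the test accepts.

Conversely, suppose that the test accepts with some $\T$. For $i\le p$, let $\mathbf g_i$ be the $i$th column of $\G$ and put $\mathbf c_i=\T^{-1}\mathbf g_i$. By Lemma~\ref{lem:ds}, for each $l\le k$, either the first $l$ coordinates of $\mathbf c_i$ or the remaining ones have norm less than $\delta$. Let $\pi(i)$ be the least $l\le k$ for which the first $l$ coordinates have norm at least $\delta$, with $\pi(i)=\infty$ if there is none. Since $\T$ is lower triangular,
\begin{equation}\label{eq:small}
|g_{li}|\le\sqrt K\,\delta\qquad\text{whenever }l\le k\text{ and }l<\pi(i).
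\end{equation}
As $g_{ii}\ge K^{-1/2}$, this gives $\pi(i)\le i$ for $i\le k$.

If $\pi(i)=l$ is finite, the coordinates of $\mathbf c_i$ other than the $l$th have norm at most $\sqrt2\delta$. So $\mathbf g_i$ is within $\sqrt{2K}\delta$ of a multiple of the $l$th column of $\T$. If two indices $i\ne i'$ had the same finite value of $\pi$, the minor $g_{ii}g_{i'i'}-g_{ii'}g_{i'i}$ would thus be at most $C\delta$. By acyclicity this minor equals $\sigma_i\sigma_{i'}\ge1/K$, a contradiction for small $\delta$.

Hence $\pi(i)=i$ for $i\le k$, and $\pi(i)=\infty$ for $i>k$. By (\ref{eq:small}), $|a_{li}|\le K\delta<1/K$ whenever $l\le k$ and $i>l$. So no list that must be rejected is accepted.

iv) \emph{Sinks without confounders.} Accept $j$ if and only if the test in iii) accepts some list of all $p$ variables that ends in $j$. If $q=0$ and $x_j$ is a sink, one such list is a head. If $x_j$ strongly affects another variable, every such list is rejected on the event in iii). \qed

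\subsubsection*{Proof of Theorem~\ref{thm:bottom}}
i) \emph{Lower bound.} Let $\ell=\lfloor\log_2L\rfloor$, and let $m$ be the largest power of two not exceeding $p/4$. The tree has at most $p$ vertices. Add isolated variables with law $\nu$ to both models to reach $p$ variables. Since $2^\ell>L/2$ and $m>p/8$, Lemma~\ref{lem:hell} gives $H^2(P_0,P_1)\le2^{18}/(p^3L^4)$. By Lemma~\ref{lem:class}, a valid test for $x_0$ forces the total variation distance between $P_0^n$ and $P_1^n$ to be at least $1/2$. By (F3), $nH^2(P_0,P_1)\ge1/4$, which is the stated bound.

ii) \emph{Upper bound.} Let $2\le L<\infty$, and run the test of Section~\ref{sec:main} with $n\ge C_1p^3L^4$. The constant $C_1$ is chosen last, and the constants $C$ below do not depend on it. The population quantities $\psi_i$, $F$ and $J$ are computed with $\bth$ and the $R_i$ held fixed at their values from Step~1.

By Cauchy's formula, $\|\psi\|_\infty^2$ is at most $C$ times the mean of $|\psi|^2$ on $|t|=3R$, for every entire $\psi$. So $\E\|\hat\phi_i-\phi_i\|_\infty^2\le C/n$. By Markov's inequality, with probability at least $7/8$ the first sample satisfies
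\[
\|\hat\Sigma-\Sigma\|_F^2\le Cp^2/n,\qquad\sum_i\|\hat\phi_i-\phi_i\|_\infty^2\le Cp/n,
\]
and, if $x_j$ is a sink, the sample mean of $e_j\bx_{(-j)}$ has squared norm at most $Cp/n$. On this event, for large $C_1$, the eigenvalues of $\hat\Sigma$ lie in $[1/(2K),2K]$ and $\|\hat\phi_i-\phi_i\|_\infty\le\mu$. By Lemma~\ref{lem:zeros}, Step~1 does not reject, and $|\phi_i|\ge\mu$ on each chosen circle. Also $\|\bth\|\le4K^2$, because $\bth$ is the $j$th column of $\hat\Sigma^{-1}$ divided by its $j$th entry.

Condition on such a first sample. Lemma~\ref{lem:var} applies to $F$ and $\hat F$ with $\gamma_i=C$, and to $\hat F-F$ with $\gamma_i=C\|\hat\phi_i-\phi_i\|_\infty$. So $\hat\Gamma$ has variance at most $Cp/n$, and its mean $\cov(r^2,\hat F)$ is within $C\sqrt{p/n}$ of $\cov(r^2,F)$. As above, $\E\sum_i\|\hat\psi_i-\psi_i\|_\infty^2\le Cp/n$. Therefore, with conditional probability at least $7/8$,
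\begin{equation}\label{eq:sand}
\tfrac12J-C\sqrt{p/n}\le\hat J\le2J+C\sqrt{p/n}.
\end{equation}

If $x_j$ strongly affects another variable, then $J\ge c_1/(pL^2)$ by Lemma~\ref{lem:gap}.

If $x_j$ is a sink, the least squares formula gives $r=e_j+y$, where $y=\bu^T\bx_{(-j)}$ and $\|\bu\|^2\le Cp/n$. The variable $e_j$ is centered and independent of $\bx_{(-j)}$, and $F$ is a function of $\bx_{(-j)}$. Hence $|\cov(r^2,F)|=|\cov(y^2,F)|\le Cp^{3/2}/n$. Likewise $\psi_i(t)=\E[ye^{tx_i}]$, so $\|\psi_i\|_\infty^2\le Cp/n$ for $i\ne j$. Thus $J\le Cp^2/n$.

For $C_1\ge1$, both $p^2/n$ and $\sqrt{p/n}$ are at most $C_1^{-1/2}/(pL^2)$. For large $C_1$, (\ref{eq:sand}) shows that Step~3 gives the required answer in both cases. The total probability of failure is at most $1/4$.

iii) \emph{The case $L=\infty$.} The lower bound follows from i) with $L=2^{p/2}$. For the upper bound, order the variables so that $\A$ is unit lower triangular. Its entries are at most $K$ in absolute value, so forward substitution bounds those of $\A^{-1}=\I-\B$ by $(1+K)^p$. Now apply ii) with $L=(1+K)^p$.

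iv) \emph{Faithful models.} The lower bounds of both theorems use finitely many models for each $p$ and $L$. For a fixed graph, the coefficients and variances that violate faithfulness lie in a finite union of proper algebraic sets. Each of our models is therefore a limit of faithful models with the same graph, the same source laws and $|b_{ij}|\le L$. If $K_0$ is chosen with some slack, these eventually satisfy (A1) and (A2) and require the same answer from the test. Every source has a Gaussian component and $\G$ has full row rank, so the density of $\bx$ depends continuously on $\G$. By Scheff\'e's lemma, the laws converge in total variation. For each fixed $n$, a test that is valid on faithful models is thus also valid on the limiting models, and the same lower bounds follow. \qed

\end{document}
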